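# A Pool-Length Gate Gives Asymptotically Nominal Conformal Coverage on Streams Driven by Reversible Chains, without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the choice of calibration pool protect conformal coverage when the dependence in a stream outlasts the pool? Asymptotically it can, if the stream is driven by a stationary reversible Markov chain. The gate studied here computes the rolling conformal quantile for every pool length from $m$ to $n$ and reports the largest. Let the residuals and weights be functions of the last $\ell+1$ states of the chain and of a calendar of period $p$, and put $\tau\approx\max\{\ell,m,p\}$. Over any $N$ consecutive steps, the weighted excess of the miss rate over $\alpha$ has expected positive part $O((\tau/n)^{1/14}+(\tau/N)^{1/16})$. The constant is absolute, so no mixing rate enters. Without calendar effects, this gives a per-step bound, a bound inside every hidden regime that lasts much longer than $\tau$, and a bound for randomly centred spectral weights. The intervals are finite and the level is never updated. On ergodic streams with a unique quantile, the radius converges to that quantile as $m\to\infty$. In contrast, no fixed non-increasing recency weights whose largest weight tends to zero reach the nominal level on this class. The main tool is a decoupling inequality for all stationary reversible chains. The bounds are one-sided, their exponents are not shown to be sharp, and they are not numerically informative for pools of a few thousand residuals.

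**Keywords:** conformal prediction; time series; reversible Markov chains; calibration window; regime switching; decoupling

**MSC 2020 classes:** 62G15; 62M10; 60J05

**Running head:** A pool-length gate without mixing

## 1 Introduction

Is there a rule for the length of the calibration pool that secures conformal coverage, however slowly the stream forgets its past? For streams with finite memory in a stationary reversible Markov chain there is, asymptotically. One computes the rolling interval for all pool lengths in a wide range and keeps the widest. The excess miss rate then tends to zero as the longest pool grows relative to the shortest pool and the memory, uniformly over the chain.

The question comes from the evaluation of drift-aware spectral conformal prediction (DASC) by Opoku and Banahene (2026). DASC combines spectral similarity weights, a gate that changes the pool length, and an adaptive level. Their theory leaves four connected gaps:

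- The gate has no coverage guarantee.
- The per-step bound assumes that residuals are independent given the features. They point out that this cannot hold exactly when both are computed from the same windows.
- The alternative through $\beta$-mixing needs pools far longer than the mixing time.
- The projected level update avoids infinite intervals but loses the long-run guarantee of adaptive conformal inference (ACI).

This paper shows that a different gate gives one-sided per-step and long-run guarantees together, with finite intervals and a fixed level. The assumption is reversibility of the hidden driver. The driver may mix arbitrarily slowly or not at all, and the residuals need not be reversible or Markov.

**Contributions.**

1. *Nominal coverage without mixing.* Under Assumption 1, the gate bounds the realised miss rate on every long stretch of time by $\alpha$ plus a vanishing error (Theorem 1). The closest earlier bound without mixing, for one pool and memoryless scores, is about $\sqrt{2\alpha}$.
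2. *Per-step, regime-wise and localised coverage.* Without calendar effects, the bound holds at each step and within every persistent regime, observed or not. It also holds for randomly centred spectral weights computed from overlapping windows (Corollary 1).
3. *Width.* On an ergodic stream with a unique quantile, the radius converges to that quantile as the shortest pool grows (Proposition 1).
4. *Fixed weights cannot replace the gate.* Every non-increasing weight sequence with a small largest weight under-covers by a fixed amount on some stream of the class (Theorem 2). The error of the gate cannot be of smaller order than $m/n$ (Proposition 2).
5. *A replacement for block coupling.* For every stationary reversible chain, the conditional law of a real statistic of the randomly delayed future changes little, in Kolmogorov distance, over a short time (Lemma 1).

Section 2 reviews related work, Section 3 defines the method, and Section 4 states the theory. Section 5 gives its limits. All proofs are in Appendix A.

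## 2 Related work

**Conformal prediction under dependence.** Oliveira et al. (2024) analyse split conformal prediction with the blocking method of Yu (1994). Barber and Pananjady (2025) bound its coverage loss by about $\min_j\{(j+\ell)/n+2\beta(j)\}$ for predictors with memory $\ell$, and show sharpness over stationary $\beta$-mixing processes. Dai, Wu and Politis (2026), Halkiewicz (2026) and Zhai, Cheng and Wu (2026) use mixing or other measures of weak dependence. These guarantees depend on how fast the dependence decays.

**Reversible chains without mixing.** Besag and Clifford (1989) obtain exact tests by running a chain in both directions from the test point. Chikina et al. (2020) give a related test with two trajectories. Barber and Ramdas (2026) obtain a factor of two when comparison points are generated from the test point by an even number of reversible steps. A forecaster has only one trajectory, the past.

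For that case, Chikina, Frieze and Pegden (2017) prove that a stationary state is an $\varepsilon$-outlier on its trajectory with probability at most $\sqrt{2\varepsilon}$. They also show that the square root is needed for their test. The reflection and counting steps below are adapted from their argument. The new step shows that two time scales of one trajectory can serve as two trajectories.

**Weights and windows.** Barber et al. (2023) introduce fixed recency weights. Han, Huang and Wang (2024) select a window adaptively for independent data with drift. The random centring of the kernel in Section 3.3 is due to Hore and Barber (2025).

**Level updates.** The free update of Gibbs and Candès (2021) calibrates every sequence, and may output the whole line to do so. Projecting the level adds boundary terms (Lai and Raskutti, 2026; Opoku and Banahene, 2026).

**Martingale tools.** The use of martingales in both time directions follows Lyons and Zheng (1988) and Naor et al. (2006). For general adapted sequences, martingale laws of large numbers are not uniform over thresholds (Rakhlin, Sridharan and Tewari, 2015). Lemma 3 uses reversibility to handle a threshold that is revealed only after the pool.

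## 3 Method

### 3.1 Setting and notation

A stream $(Y_t)_{t\in\mathbb Z}$ has forecasts $\widehat f_t$, residuals $R_t=|Y_t-\widehat f_t|$ and calibration weights $k_t\in[0,1]$. Equal weights are the case $k_t\equiv1$. The interval is $[\widehat f_t-q_t,\widehat f_t+q_t]$, the miss indicator is $E_t=\mathbf 1\{R_t>q_t\}$, and the target is $\alpha\in(0,1)$. The letter $C$ denotes absolute constants whose values may change between lines.

### 3.2 The gate

Fix integers $1\le m\le n$. Define

$$
q_{t,j}=\inf\Big\{r\ge0:\ \sum_{i=1}^jk_{t-i}\mathbf 1\{R_{t-i}\le r\}\ge(1-\alpha)\sum_{i=1}^jk_{t-i}\Big\},\qquad q_t=\max_{m\le j\le n}q_{t,j}.
$$

The radius never exceeds the largest of the last $n$ residuals. One backward pass with a balanced search tree computes it in $O(n\log n)$ operations. A miss implies

$$
\sum_{i=1}^jk_{t-i}\big(\mathbf 1\{R_{t-i}\ge R_t\}-\alpha\big)\le0\qquad\text{for all }m\le j\le n. \tag{1}
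$$

### 3.3 Spectral weights

Let $S_t\in\mathbb R^K$, with $\|S_t\|\le1$, be a feature available before $Y_t$, such as the normalised band periodogram of DASC. Fix a bandwidth $h>0$. At time $t$, draw a centre $\widetilde S\sim N(S_t,h^2I_K/2)$ and run the gate with weights $k_i=\exp(-\|S_i-\widetilde S\|^2/h^2)$. Call this the *spectral gate*.

## 4 Theory

### 4.1 Coverage of the gate

**Assumption 1 (Reversible driver).** There are a stationary reversible Markov chain $(X_t)_{t\in\mathbb Z}$ on a standard Borel space, integers $\ell\ge0$ and $p\ge1$, and measurable maps $g_t=g_{t+p}$ such that

$$(k_t,R_t)=g_t(X_{t-\ell},\dots,X_t).$$

The chain is not observed and need not be irreducible. Examples are two-state regime chains, birth and death chains, Gaussian AR(1) volatility factors, independent noise, and any tuple of independent chains of these kinds. The maps $g_t$ can include seasonal signals, moving averages with regime-dependent coefficients, and any forecaster or feature with a bounded look-back.

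Let $\tau$ be the smallest multiple of $p$ that is at least $\max\{\ell,m\}$.

**Theorem 1 (Coverage without mixing).** *Under Assumption 1, for every set $I$ of $N$ consecutive times,*

$$
\mathbb E\Big[\Big(\frac1N\sum_{t\in I}k_t(E_t-\alpha)\Big)_+\Big]\le C\Big\{\Big(\frac\tau n\Big)^{1/14}+\Big(\frac\tau N\Big)^{1/16}\Big\}. \tag{2}
$$

*Moreover, almost surely, $\lim_{N\to\infty}N^{-1}\sum_{t=1}^Nk_t(E_t-\alpha)\le C(\tau/n)^{1/14}$.*

The positive part is inside the expectation. Over-coverage on some paths or in some periods therefore cannot hide under-coverage elsewhere.

**Corollary 1 (Per-step and local coverage).** *Suppose Assumption 1 holds with $p=1$, and put $\varepsilon=C(\tau/n)^{1/14}$.*

*(a) For every $t$, $\mathbb E[k_tE_t]\le\alpha\,\mathbb Ek_t+\varepsilon$. If $\ell=0$, then $\varepsilon$ can be replaced by $C(m/n)^{1/5}$.*

*(b) Let $J_t\in\{0,1\}$ be any process jointly stationary with the stream, and let $\rho=\mathbb P(J_1\ne J_0)$. Then*

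$$\mathbb E[J_tk_tE_t]\le\alpha\,\mathbb E[J_tk_t]+\varepsilon+C(\tau\rho)^{1/17}.$$

*(c) Let $(S_t,R_t)$ be a fixed function of $(X_{t-\ell},\dots,X_t)$. For the spectral gate and every Borel set $A\subseteq\mathbb R^K$,*

$$\mathbb P(E_t=1,\ \widetilde S\in A)\le\alpha\,\mathbb P(\widetilde S\in A)+c_{K,h}\,\varepsilon,$$

*where $c_{K,h}=(\pi h^2)^{-K/2}\int e^{-(\|s\|-1)_+^2/h^2}ds$.*

With equal weights, part (a) reads $\mathbb P(E_t=1)\le\alpha+\varepsilon$. Part (b) protects each persistent regime of non-negligible probability, although the method is told nothing about regimes. Part (c) needs neither conditional independence nor a Lipschitz model for the residual law.

### 4.2 Width

**Proposition 1.** *(a) Let $(k_t,R_t)$ be stationary and ergodic with $\mathbb Ek_0>0$, and put $F_k(r)=\mathbb E[k_0\mathbf 1\{R_0\le r\}]/\mathbb Ek_0$. Suppose $F_k<1-\alpha$ to the left of $q^*$ and $F_k>1-\alpha$ to its right. Then for each $t$, almost surely, $\sup_{n\ge m}|q_t-q^*|\to0$ as $m\to\infty$.*

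*(b) For independent residuals with a common continuous law and equal weights, $\mathbb P(E_t=1)\ge\alpha-\sqrt{\pi/(8m)}$.*

Thus a choice such as $m=\lceil\sqrt n\rceil$, with $\ell$ and $p$ fixed, is asymptotically valid uniformly under Assumption 1. It also has no limiting cost in width on any stream covered by part (a).

### 4.3 What fails without the gate

Call a Gaussian random walk on a circle of circumference $L$, started uniformly and divided by $L$, a *circular walk*. It is stationary and reversible, with values in $[0,1)$. For a fixed pool and $L\to\infty$, its ranks are those of an ordinary random walk.

**Remark 1 (One pool, and DASC at a fixed level).** By the arcsine law (Feller, 1971), rolling conformal prediction on circular walks has limiting miss rate $(2/\pi)\arcsin\sqrt\alpha$, as $L$ and then the pool length grow. This is about $0.205$ at $\alpha=0.1$.

The same example applies to DASC at a fixed level. Add a tiny multiple of the walk to a non-constant periodic signal whose period divides the feature window, and use the signal as the forecast. As the multiple tends to zero, the band features become constant. The weights then become equal, and the drift gate keeps all but at most one residual of the pool.

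Recency weights do not remove the problem.

**Theorem 2 (No fixed weights are asymptotically valid).** *For each $\alpha\in(0,1)$ there is $c(\alpha)>0$ with the following property. Let $w_1\ge\dots\ge w_n\ge0$ sum to one, with $w_1\le c(\alpha)$, and use the radius*

$$\inf\Big\{r:\sum_dw_d\mathbf 1\{R_{t-d}\le r\}\ge1-\alpha\Big\}.$$

*Then some stream satisfying Assumption 1 with $\ell=0$ and $p=1$ has miss probability at least $\alpha+c(\alpha)$.*

The condition on $w_1$ says that the effective sample size is large. The theorem covers rolling windows, exponential decay and every other non-increasing profile.

**Proposition 2 (A limit on the rate).** *Fix $\alpha$ and an integer $\varrho>(1-\alpha)/(\pi^2\alpha)$, and let $n=\varrho m$. For the gate with equal weights, the supremum of $\mathbb P(E_t=1)$ over streams satisfying Assumption 1 with $\ell=0$ and $p=1$ has lower limit at least $\alpha+(1-\alpha)/(\pi^2\varrho)$ as $m\to\infty$.*

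### 4.4 Decoupling without mixing

**Lemma 1 (Decoupling).** *Let $(Z_u)$ be a stationary reversible chain with kernel $P$, and let $\Lambda$ be a probability kernel from its state space to $[-\infty,\infty]$. For integers $r,b\ge1$, put*

$$
G=\frac1b\sum_{d=0}^{b-1}P^d\Lambda,\qquad F=P^rG,\qquad\kappa=\sup_{A}|G(Z_r,A)-F(Z_0,A)|,
$$

*where $A$ ranges over half-lines. Then $\mathbb E\kappa^3\le3r/b$.*

Think of $\Lambda$ as the law of a quantile of the future path, and delay that quantile by a uniform time of order $b$. The lemma says that watching $r\ll b$ steps hardly changes its conditional distribution function, at any threshold. The quantile may still depend strongly on $Z_0$.

This explains Theorem 1 in the memoryless case. Given the present state, let $H_1$ and $H_2$ be the probabilities that (1) holds up to a short and a long horizon, with a little slack. Lemma 1 bounds the miss probability by about $\mathbb E[H_1H_2]$, which is at most $(\mathbb EH_1^2+\mathbb EH_2^2)/2$. By reversibility, $H_i^2$ is the probability that the present residual is extreme in both time directions. A counting argument shows that only about a fraction $\alpha$ of residuals can be. With one horizon, the same reasoning gives only $\mathbb EH\lesssim\sqrt\alpha$.

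### 4.5 Summary of what is proved

| Statement | Status | Scope |
|---|---|---|
| Theorem 1 | proved | Assumption 1; one-sided |
| Corollary 1 | proved | $p=1$; random kernel centre in (c) |
| Proposition 1 | proved | ergodic or independent residuals |
| Theorem 2 | proved | non-increasing weights; $c(\alpha)$ not explicit |
| Proposition 2 | proved | fixed ratio $n/m$ |
| Lemma 1 | proved | every stationary reversible chain |
| Optimal exponent of $m/n$ | open | between $1/5$ and $1$ for per-step coverage with $\ell=0$, $p=1$ |

## 5 Discussion and limitations

**What the results show.** Opoku and Banahene found that a faster level update can do the work of similarity weights. Under Assumption 1, a gate can in turn give protection against under-coverage without any level update. That gate has to look at the residuals. Neither a fixed decay nor the feature-based gate of DASC is enough.

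**Limits.**

- *Rates.* The exponents are small and the constants are not optimised. The theorem gives uniform asymptotic validity, and does not certify coverage at the pool sizes of the DASC study. It also needs a pool much longer than the memory of the forecaster.
- *Over-coverage.* The gate can be conservative. After a noisy regime it can stay wide for up to $n$ steps. No width advantage over ACI is claimed.
- *The assumption.* Stationarity alone is not enough. If $R_t$ is the fractional part of $U+t/L$, with $U$ uniform and $L\gg n$, then nearly every residual exceeds its whole pool. Free ACI remains calibrated on such streams, and Theorem 2 says nothing against feedback methods.
- *The kernel.* Corollary 1(c) uses a random centre. It does not cover the DASC kernel centred at $S_t$, and its constant can be large for small $h$ or large $K$.

## 6 Conclusion

For streams with finite memory in a stationary reversible chain, the widest of the rolling conformal intervals has asymptotic miss rate at most $\alpha$, uniformly over the chain. The longest pool must dominate the shortest pool, the memory and the calendar period. No fixed non-increasing weights with a large effective sample size have this property. The sharp rate remains open.

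## Appendix A. Proofs

### A.1 Proof of Lemma 1

The idea is to test the future statistic at a threshold drawn from the past.

Draw $V$ from $\Lambda(Z_0,\cdot)$, conditionally independently of the chain given $Z_0$. For each $j$,

$$M^j_s=(P^{j-s}\Lambda)(Z_s,[-\infty,V]),\qquad0\le s\le j,$$

is a $[0,1]$-valued martingale for the filtration $\sigma(V,Z_0,\dots,Z_s)$. Its increments are orthogonal, and each lies in at most $r$ windows of length $r$. Hence

$$\sum_{s=0}^{j-r}\mathbb E(M^j_{s+r}-M^j_s)^2\le r/4. \tag{3}$$

Given $Z_s$, the variable $V$ is independent of $Z_{s+r}$. By reversibility its conditional law is $(P^s\Lambda)(Z_s,\cdot)$. Take $0\le d,e<b$, $s=r+e$ and $j=2r+d+e$. By stationarity, the corresponding term of (3) equals

$$
\mathbb E\int\Big\{(P^d\Lambda)(Z_r,[-\infty,y])-(P^{r+d}\Lambda)(Z_0,[-\infty,y])\Big\}^2(P^{r+e}\Lambda)(Z_0,dy).
$$

Average over $d$ and $e$, and apply Jensen's inequality in $d$. There are $2b-1$ values of $j$, and for each of them the values of $s$ are distinct. Writing $F(y)$ and $G(y)$ for the distribution functions of $F(Z_0,\cdot)$ and $G(Z_r,\cdot)$, we obtain

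$$\mathbb E\int\{G(y)-F(y)\}^2F(dy)\le\frac{(2b-1)r}{4b^2}\le\frac r{2b}.$$

The same argument with $[-\infty,V)$ gives this bound for the left limits.

It remains to compare the Kolmogorov and Cramér–von Mises distances in the usual way. Let $F^{-1}$ be the quantile function.

If $F(y_0)-G(y_0)=a>0$, then for $v\in(F(y_0)-a,F(y_0))$ the point $y=F^{-1}(v)$ is at most $y_0$. So $F(y)-G(y)\ge v-F(y_0)+a$, and $\int(G-F)^2dF\ge a^3/3$.

If $G(y_0)-F(y_0)=a>0$, then for $v\in(F(y_0),F(y_0)+a)$ the point $y=F^{-1}(v)$ exceeds $y_0$. So $G(y-)-F(y-)\ge F(y_0)+a-v$, and the integral with left limits is at least $a^3/3$.

Thus $\kappa^3/3$ is at most the sum of the two integrals, whose expectation is at most $r/b$. ∎

### A.2 Notation and two elementary bounds

In A.2–A.4, $(Z_u)$ is a stationary reversible chain and $\nu$ is a kernel from its state space to $\mathbb R$ with total mass at most one. Write $\nu_u=\nu(Z_u,\cdot)$. For a measure $\lambda$ with total mass $|\lambda|\le1$, put

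$$\psi(\lambda,y)=\lambda[y,\infty)-\alpha|\lambda|\in[-\alpha,1-\alpha].$$

This is non-increasing and left-continuous in $y$. For $s>0$, define

$$
A_u^\pm(T,s)=\Big\{y\in\mathbb R:\ \sum_{i=1}^j\psi(\nu_{u\pm i},y)<s\ \text{ for all }1\le j\le T\Big\}.
$$

Each of these sets has the form $(V,\infty)$ with $V\in[-\infty,\infty]$. Put

$$H_{T,s}(z,y)=\mathbb P\{y\in A_0^+(T,s)\mid Z_0=z\}.$$

By reversibility, $A_0^-$ gives the same function.

**Lemma 2.** *(i) Let $|\xi_u|\le1$. Suppose either that each $\xi_u$ is a function of $Z_{\le u+T}$ with $\mathbb E[\xi_u\mid Z_{\le u}]=0$, or that each is a function of $Z_{\ge u-T}$ with $\mathbb E[\xi_u\mid Z_{\ge u}]=0$. Then*

$$\mathbb E\Big|\frac1{N_0}\sum_{u=1}^{N_0}\xi_u\Big|\le\sqrt{2T/N_0}.$$

*(ii) On every path,*

$$\sum_{u=1}^{N_0}\nu_u\big(A^-_u(T,s)\cap A_u^+(T,s)\big)\le\alpha\sum_{u=1}^{N_0}|\nu_u|+(2s+1)\lceil N_0/T\rceil.$$

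*Proof.* (i) Terms at distance at least $T$ are orthogonal.

(ii) Split the indices into $\lceil N_0/T\rceil$ intervals of length at most $T$. Let $\lambda$ be the sum of the $\nu_u$ over one interval, and put $c=\alpha|\lambda|+2s+1$. If $u$ is in this interval and $y\in A_u^-\cap A_u^+$, then adding the terms to the left of $u$, at $u$ and to its right gives $\lambda[y,\infty)\le c$. The contribution of the interval is therefore at most $\lambda\{y:\lambda[y,\infty)\le c\}$, which is at most $c$. ∎

Given $\delta\in(0,1)$ and $N_0$, write $a_u\preceq a'_u$ if

$$\mathbb E\Big(\frac1{N_0}\sum_{u=1}^{N_0}(a_u-a'_u)\Big)_+\le C\delta.$$

A bounded number of such relations can be chained or added.

### A.3 Two scales act as two trajectories

**Proposition 3.** *Let $\delta\in(0,1)$ and let $T\ge1/\delta$ be an integer. Put*

$$b=\lceil\delta^{-3}\rceil T,\qquad\Delta=T+b,\qquad T_1=\lceil\delta^{-1}\rceil\Delta,\qquad T_2=T_1+\Delta\le9T\delta^{-4},$$

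*and $A_u=A_u^-(T,3\delta T)\cap A_u^-(T_2,3\delta T_2)$. If $N_0\ge T_2/\delta^2$, then $\nu_u(A_u)\preceq\alpha|\nu_u|$.*

*Proof.* **Step 1: condition on the present.** Let $Q(z,y)=\mathbb P\{y\in A_0\mid Z_0=z\}$. The backward form of Lemma 2(i) gives

$$\nu_u(A_u)\preceq\int Q(Z_u,y)\,\nu_u(dy). \tag{4}$$

By reversibility, $Q$ can be computed with $A^+$ in place of $A^-$.

**Step 2: separate the scales.** Put $s=3\delta T_2$. Since $|\psi|\le1$, for $0\le e\le\Delta$ we have

$$A_0^+(T_2,s)\subseteq A_e^+(T_1,s+\Delta)\subseteq A_0^+(T_1,s+2\Delta). \tag{5}$$

Also $s+2\Delta\le8\delta T_1$.

Let $\Lambda(z,\cdot)$ be the law of the left endpoint of $A_0^+(T_1,s+\Delta)$ given $Z_0=z$. Take $F,G,\kappa$ from Lemma 1 with $r=T$. Use the first inclusion of (5) with $e=T+d$, average over $0\le d<b$, and condition on $Z_{\le T}$. This gives

$$
\begin{aligned}
Q(Z_0,y)&\le\mathbb E\big[\mathbf 1\{y\in A_0^+(T,3\delta T)\}\,G(Z_T,[-\infty,y))\mid Z_0\big]\\
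&\le H_{T,3\delta T}(Z_0,y)\,F(Z_0,[-\infty,y))+\mathbb E[\kappa\mid Z_0].
\end{aligned}
$$

The second inclusion of (5) gives $F(Z_0,[-\infty,y))\le H_{T_1,8\delta T_1}(Z_0,y)$. Lemma 1 gives $\mathbb E\kappa\le(3T/b)^{1/3}\le2\delta$. Since $\kappa$ does not depend on $y$,

$$
\int Q(Z_u,y)\,\nu_u(dy)\preceq\frac12\int\big\{H_{T,3\delta T}^2+H_{T_1,8\delta T_1}^2\big\}(Z_u,y)\,\nu_u(dy). \tag{6}
$$

**Step 3: reflect and count.** Let $(T',s')$ be either of the two pairs in (6). Abbreviate $H=H_{T',s'}$ and $A_u^\pm=A_u^\pm(T',s')$. The backward and then the forward form of Lemma 2(i) give

$$
\int H^2(Z_u,y)\,\nu_u(dy)\preceq\int_{A_u^-}H(Z_u,y)\,\nu_u(dy)\preceq\nu_u(A_u^-\cap A_u^+).
$$

We have $(2s'+1)/T'\le17\delta$ and $N_0\ge T'$. So Lemma 2(ii) gives $\nu_u(A_u^-\cap A_u^+)\preceq\alpha|\nu_u|$. Combine this with (4) and (6). ∎

### A.4 Removing the memory

Let $\mu_u=\mu(Z_u,Z_{u+1},Z_{u+2})$ be random measures on $\mathbb R$ of mass at most one. Take $\nu(z,\cdot)=\mathbb E[\mu_0\mid Z_0=z]$, and put

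$$
\eta_v(y)=\psi(\mu_v,y)-\psi(\nu_v,y),\qquad\Gamma_u^T(y)=\max_{1\le j\le T}\Big|\sum_{i=1}^j\eta_{u-i}(y)\Big|.
$$

**Lemma 3.** *For every $T\ge1$, $\ \mathbb E\int\Gamma_0^T(y)\,\mu_0(dy)\le CT^{4/5}$.*

*Proof.* Each $\eta_v$ is left-continuous in $y$, is bounded by $1$, and has total variation at most $2$. For fixed $y$, $\mathbb E[\eta_v(y)\mid Z_{\le v}]=0$. The difficulty is that $y$ is drawn from $\mu_0$, which comes after these terms.

Put $a=\lceil T^{2/5}\rceil$, $r=a+1$ and $\bar\eta_v=a^{-1}\sum_{i=0}^{a-1}\eta_{v+i}$. This average is a function of $Z_v,\dots,Z_{v+r}$. In $\sum_{v=-j}^{-r}\bar\eta_v$, only $\eta_{-j},\dots,\eta_{-1}$ occur. Their coefficients lie in $[0,1]$, and all but at most $2a$ equal one. Hence

$$\Gamma_0^T(y)\le2a+\sum_{d=0}^{T-1}|\bar\eta_{-r-d}(y)|.$$

Let $\Lambda$ be $\nu$ with its missing mass placed at $0$. Take $F,G,\kappa$ from Lemma 1 with $b=T$. By stationarity and the Markov property,

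$$
\sum_{d=0}^{T-1}\mathbb E\int|\bar\eta_{-r-d}|\,d\mu_0=\sum_{d=0}^{T-1}\mathbb E\int|\bar\eta_0(y)|\,(P^d\nu)(Z_r,dy)\le T\,\mathbb E\int|\bar\eta_0(y)|\,G(Z_r,dy).
$$

The function $|\bar\eta_0|$ has total variation at most $2$. By integration by parts, replacing $G(Z_r,\cdot)$ by $F(Z_0,\cdot)$ changes the last integral by at most $2\kappa$.

The new integrating measure depends only on $Z_0$. For fixed $y$, the terms of $\bar\eta_0(y)$ at distance at least two are orthogonal given $Z_0$. Hence $\mathbb E[\bar\eta_0(y)^2\mid Z_0]\le3/a$, and

$$\mathbb E\int\Gamma_0^T\,d\mu_0\le2a+T\big\{\sqrt{3/a}+2(3r/T)^{1/3}\big\}\le CT^{4/5}.\qquad∎$$

### A.5 Proof of Theorem 1

**Blocks.** Let $Z_u=(X_{u\tau},U_u)$, where the $U_u$ are independent uniforms, independent of $(X_{u\tau})_u$. This is a stationary reversible chain. Without changing the law of $X$, generate its path between $u\tau$ and $(u+1)\tau$ as a fixed measurable function of the two endpoints and $U_{u+1}$.

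Put $B_u=\{(u+1)\tau+1,\dots,(u+2)\tau\}$ and

$$\mu_u=\frac1\tau\sum_{t\in B_u}k_t\,\delta_{R_t},\qquad e_u=\frac1\tau\sum_{t\in B_u}k_tE_t,$$

where $\delta_{R_t}$ is a point mass. Since $\tau\ge\ell$ and $p$ divides $\tau$, the measure $\mu_u$ is a fixed function of $(Z_u,Z_{u+1},Z_{u+2})$. Define $\nu$ as in A.4.

Let $n_0=\lfloor n/\tau\rfloor-1$ and $1\le j\le n_0$. For $t\in B_u$, consider the pool made of $B_{u-j},\dots,B_{u-1}$ and the part of $B_u$ before $t$. Its length lies in $[m,n]$. The partial block contributes at least $-\tau$ to (1). Therefore

$$e_u\le\mu_u\Big\{y:\ \sum_{i=1}^j\psi(\mu_{u-i},y)\le1\ \text{ for all }1\le j\le n_0\Big\}. \tag{7}$$

**Parameters.** Put $\delta=2\max\{(\tau/n)^{1/14},(\tau/N)^{1/16}\}$. If $\delta\ge1$, then (2) is trivial. Otherwise take $T=\lceil\delta^{-10}\rceil$ in Proposition 3, so that $T_2\le18\delta^{-14}\le n_0$. The set $I$ contains $N_0\ge N/\tau-2\ge T_2/\delta^2$ complete blocks and at most $2\tau\le\delta N$ other times.

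**The bound.** Since $\delta T\ge1$, (7) gives

$$e_u\le\mu_u(A_u)+\mu_u\{\Gamma_u^T>\delta T\}+\mu_u\{\Gamma_u^{T_2}>\delta T_2\}.$$

By Lemma 3 and Markov's inequality, the last two terms have expectation at most $CT^{-1/5}/\delta\le C\delta$. The set $A_u$ is a function of $Z_{\le u-1}$. So Lemma 2(i), Proposition 3 and Lemma 2(i) again give

$$e_u\preceq\mu_u(A_u)\preceq\nu_u(A_u)\preceq\alpha|\nu_u|\preceq\alpha|\mu_u|. \tag{8}$$

Adding the times outside complete blocks proves (2).

**The limit.** By the ergodic theorem, the averages of $e_u-\alpha|\mu_u|$ converge almost surely to a shift-invariant variable $W$. This is also the limit in the statement. Letting $N\to\infty$ in (2) gives $\mathbb EW_+\le\varepsilon=C(\tau/n)^{1/14}$.

An invariant event of a stationary Markov chain agrees almost surely with $\{Z_0\in A\}$ for an invariant set $A$. Conditioning on it leaves $Z$ stationary and reversible, and (8) uses nothing else about its law. If $\{W>\varepsilon\}$ had positive probability, we would thus have $\mathbb E[W\mid W>\varepsilon]\le\varepsilon$, which is impossible. ∎

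### A.6 Proof of Corollary 1

(a) The first claim follows from stationarity and (2) with $N\to\infty$.

For $\ell=0$, take $Z_u=X_u$ and $\nu_u=k_u\delta_{R_u}$. By (1), a miss at time $0$ implies $R_0\in A_0^-(n,m)$, since a sum of fewer than $m$ terms is below $m$. Put $\delta=2(m/n)^{1/5}$, which we may assume is below one, and $T=\lceil m/\delta\rceil$. Then $T_2\le18m\delta^{-5}\le n$ and $m\le\delta T$, so a miss implies $R_0\in A_0$. Proposition 3 and stationarity give $\mathbb E[k_0E_0]\le\alpha\,\mathbb Ek_0+C\delta$.

(b) With probability at least $1-(N-1)\rho$, the process $J$ is constant on $\{1,\dots,N\}$. By stationarity, $\mathbb E[J_0k_0(E_0-\alpha)]$ is therefore at most the right side of (2) plus $(N-1)\rho$. Take $N=\lceil\tau^{1/17}\rho^{-16/17}\rceil$, or let $N\to\infty$ if $\rho=0$.

(c) For fixed $s$, put $v(s)=e^{-(\|s\|-1)_+^2/h^2}$ and $k_i^s=e^{-\|S_i-s\|^2/h^2}/v(s)\le1$. Let $E_t^s$ be the miss indicator with these weights. Rescaling the weights does not change the gate, and $\widetilde S$ has conditional density $(\pi h^2)^{-K/2}v(s)k_t^s$. Hence

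$$\mathbb E\big[(E_t-\alpha)\mathbf 1\{\widetilde S\in A\}\big]=(\pi h^2)^{-K/2}\int_Av(s)\,\mathbb E[k_t^s(E_t^s-\alpha)]\,ds.$$

Apply (a) for each $s$. ∎

### A.7 Proof of Proposition 1

(a) By the ergodic theorem, the weighted empirical distribution function of the last $j$ residuals converges almost surely to $F_k$ at each rational point. So $q_{t,j}\to q^*$ as $j\to\infty$, which gives the claim.

(b) Given $R_t$, the indicators $\mathbf 1\{R_{t-i}\ge R_t\}$ are independent with a common mean $v$, and $v$ is uniformly distributed. Their running averages form a reverse martingale. For $v<\alpha$, Doob's inequality and Hoeffding's lemma show that some average of length at least $m$ exceeds $\alpha$ with probability at most $e^{-2m(\alpha-v)^2}$. Otherwise the gate misses. Integrating over $v\in(0,\alpha)$ gives the bound. ∎

### A.8 Proofs of Theorem 2 and Proposition 2

Both proofs use a *layered* stream. Start from a stream $R_t\in[0,1)$ that satisfies Assumption 1 with $\ell=0$ and $p=1$. Independently at each time, output:

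- a uniform draw from $(2,3)$ with probability $\beta$ (top layer);
- $1+R_t$ with probability $a$ (middle layer);
- $0$ otherwise.

The new stream satisfies the same assumption.

**Proof of Theorem 2.** Suppose the theorem fails. Then there is a sequence of weight vectors with $w_1\to0$ and worst-case miss probability at most $\alpha+o(1)$. All limits below are along this sequence.

*Step 1: weighted ranks must become uniform.* For each weight vector choose any stream as above that has no ties, and put $U=\sum_dw_d\mathbf 1\{R_{-d}>R_0\}$. Reversibility gives $\mathbb EU=1/2$.

Fix $x\in(0,1)$, and layer the stream with $a=\min\{\alpha,1-\alpha\}/2$ and $\beta=\alpha-ax$. A miss occurs when the pool residuals at or above the test residual have total weight at most $\alpha$. Since $\sum_d w_d^2\le w_1\to0$, this weight is at most $\beta+o_P(1)$ for a top test point. For a middle test point it is $\beta+aU+o_P(1)$.

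So for each $x'<x$, the miss probability is at least $\beta+a\,\mathbb P(U\le x')-o(1)$. It follows that $\limsup\mathbb P(U\le x')\le x$. Every limit law of $U$ is thus stochastically at least uniform and has mean $1/2$. Hence $U$ converges in law to the uniform distribution on $[0,1]$.

*Step 2: an equation for the weights.* Let $\theta_t$ be uniform on $\{0,\dots,L-1\}$ and redrawn at each step with probability $1-e^{-\lambda}$. Put $R_t=(\theta_t+\xi_t)/L$, with independent uniforms $\xi_t$, and let $L\to\infty$.

For lags $d<d'$, consider the probability that both residuals exceed $R_0$. It is $1/2$ if only the stretch from lag $0$ to lag $d$ contains a redraw. It is $1/4$ if only the stretch from $d$ to $d'$ does, and $1/3$ otherwise. In total it equals

$$\tfrac13+\tfrac1{12}\big(2e^{-\lambda(d'-d)}-e^{-\lambda d}-e^{-\lambda d'}\big).$$

Let $D,D'$ be independent lags with law $w$. Then

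$$\mathbb EU^2=\tfrac13+\tfrac16\big(\mathbb Ee^{-\lambda|D-D'|}-\mathbb Ee^{-\lambda D}\big)+O(w_1).$$

By Step 1, the bracket tends to zero for every sequence of values of $\lambda$.

Let $M$ be a median of $D$, so that $M\to\infty$. Along a subsequence, $D/M$ converges in law to some $\zeta\in[0,\infty]$, with mass at most $1/2$ at each endpoint. Because $w_d$ is non-increasing and $w_d\le1/d$, the law of $\zeta$ has on $(0,\infty)$ a non-increasing density bounded by $1/y$. For $0<c<c'$, the same bound gives

$$\mathbb P(D>c'M,\ |D-D'|\le cM)\le\frac{2cM+1}{(c'-c)M}.$$

So pairs of lags that escape to infinity do not contribute to the limiting Laplace transform. Taking $\lambda=s/M$, and writing $\zeta'$ for an independent copy of $\zeta$, we get

$$\mathbb E[e^{-s|\zeta-\zeta'|};\ \zeta,\zeta'<\infty]=\mathbb E[e^{-s\zeta};\ \zeta<\infty]\qquad(s>0).$$

Letting $s\to\infty$ gives $\mathbb P(\zeta=0)^2=\mathbb P(\zeta=0)$. Letting $s\to0$ gives $\mathbb P(\zeta<\infty)^2=\mathbb P(\zeta<\infty)$. Hence $0<\zeta<\infty$ almost surely, and $|\zeta-\zeta'|$ has the law of $\zeta$.

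This is the equation of Puri and Rubin (1970) for the exponential law. Only two direct consequences are needed. Let $\Phi$ be the distribution function of $\zeta$, and choose $u,v>0$ with $\Phi(u)\le1/4$ and $\Phi(v)\ge3/4$. Then

$$\Phi(x)=2\,\mathbb E[\Phi(\zeta+x)-\Phi(\zeta)]\le\tfrac12\Phi(x)+2x/u,$$

$$1-\Phi(x)=2\,\mathbb E[1-\Phi(\zeta+x)]\ge\tfrac32\{1-\Phi(x+v)\}.$$

So $\Phi(x)\le4x/u$, and $\zeta$ has an exponential tail. Consequently there are $c_1,c_2>0$ such that, for all small $x$,

$$\mathbb P\{\zeta\notin(c_1x,\ c_2\log(1/x))\}<x.$$

*Step 3: these weights fail on a random walk.* Use circular walks with sufficiently large circumference, and fix a small $x$. Far enough along the subsequence, $U\le x$ whenever the walk is below $R_0$ at all lags between $c_1xM$ and $c_2M\log(1/x)$.

Brownian motion is negative throughout $[s,s']$ with probability $\pi^{-1}\arcsin\sqrt{s/s'}$. A Gaussian walk is Brownian motion sampled at the integers. Therefore

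$$\liminf\mathbb P(U\le x)\ge\frac1\pi\sqrt{\frac{c_1x}{c_2\log(1/x)}}.$$

For small $x$ this exceeds $x$, contradicting Step 1. ∎

**Proof of Proposition 2.** Put $\epsilon=(1-\alpha)/(\pi^2\varrho)<\alpha$. Layer a circular walk with $\beta=\alpha-\epsilon$ and $a=1-\beta$, taking the circumference sufficiently large for each $m$.

By the strong law, the fraction of top residuals is $\beta+o_P(1)$, uniformly over pool lengths $j\ge m$. So a top test point is missed with probability tending to one.

For a middle test point, let $U$ be the fraction of the last $n$ walk values above the present one. Every pool contains at most $aUn+o_P(n)$ larger middle residuals. For any fixed $\epsilon'<\epsilon$, the event $aU\varrho\le\epsilon'$ therefore implies a miss, outside an event of vanishing probability.

The variable $U$ converges to the arcsine law. Letting $\epsilon'\uparrow\epsilon$, the lower limit of the miss probability is at least

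$$
\beta+\frac{2a}\pi\arcsin\sqrt{\frac\epsilon{a\varrho}}\ \ge\ \alpha-\epsilon+\frac2\pi\sqrt{\frac{(1-\alpha)\epsilon}\varrho}\ =\ \alpha+\epsilon.\qquad∎
$$
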